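# Minimax rates for integral functionals of a density and its derivatives from ergodic and $\rho$-mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be the marginal density, of smoothness $s$, of a stationary process on the $d$-dimensional torus. We study the minimax risk of estimating a nondegenerate smooth integral functional of $f$ and its derivatives up to order $b<s$, in two models. In the first, the process is ergodic and the averages of its conditional densities converge in $L^2$ at rate $n^{-\gamma}$, with $\gamma\le1/2$. In the second, it is $\rho$-mixing at rate $m^{-a}$. Our lower bounds hold for all $s>b$. They are attained up to constants when $s>d/4$, and also for smaller $s$ if the integrand is quadratic and, in the second model, $a<1/2$. The rates can be polynomially slower than for independent data even when $f$ and its derivatives are estimable at the independent rates. For instance, when $a<1/2$, the entropy of a density bounded away from zero is estimable at rate $n^{-1/2}$ if and only if $s\ge d/(2+4a)$, whereas the classical threshold is $d/4$. We also find the optimal rates for goodness-of-fit tests and adaptive confidence balls, assuming $s>d/4$ or $a<1/2$ in the second model.

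**Keywords:** integral functionals; density derivatives; ergodicity; maximal correlation; minimax rates; goodness of fit; confidence sets

**Mathematics Subject Classification:** 60G10, 62C20, 62G05, 62G10, 62G15, 62G20

## 1. Introduction

Entropy, Fisher information and integrated squared derivatives are integrals of a function of a density and its derivatives. They are needed in bandwidth selection, in rank methods and in goodness-of-fit testing. For independent observations their theory is classical. If the density has smoothness $s$ in dimension $d$ and the functional involves derivatives up to order $b$, the benchmark rate is

$$n^{-1/2}+n^{-4(s-b)/(4s+d)};\tag{1.1}$$

see [2–5]. The same second-order effect gives Ingster's testing rate $n^{-2s/(4s+d)}$ [6], and it lets honest $L^2$ confidence balls adapt over the smoothness range $[s,2s]$ [7, 8].

For dependent observations, ergodicity alone does not even permit consistent density estimation [9]. A line of work going back to [10] therefore assumes that conditional densities exist. It splits the error into a martingale and an ergodic average of conditional densities; see also [11]. Didi and Bouzebda [1] apply this method to wavelet estimators of partial derivatives, and their Remark 4.3 leaves the estimation of integral functionals open. The results we know for such functionals and for $L^2$ tests are upper bounds under strong assumptions, such as $m$-dependence [12] or uniform ergodicity [13]. They do not say whether the second-order theory survives whenever the dependence is weak enough for the density itself to be estimated at the independent rate.

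We show that it does not, and we find the rates that replace it. We consider a quantitative version of the ergodic model of [1], with ergodic rate $n^{-\gamma}$, and the model $\rho(m)\le Am^{-a}$. For nondegenerate smooth functionals on the torus, (1.1) becomes $\varepsilon_n+n^{-2\kappa(s-b)/s}$, where

| Model | $\varepsilon_n$ | $\kappa$ |
|---|---|---|
| Ergodic, $0<\gamma\le\frac12$ | $n^{-\gamma}$ | $\min\left\{\gamma,\ \dfrac{(1+2\gamma)s}{4s+d}\right\}$ |
| $\rho$-mixing, $a>0$ | $n^{-1/2}$ | $\min\left\{\dfrac{(1+a)s}{2s+d},\ \dfrac{2s}{4s+d}\right\}$ |

The lower bound holds for every $s>b$. The upper bound holds for $s>d/4$. For $s\le d/4$ we prove it for quadratic integrands, with $a<1/2$ in the second model. No logarithmic factors are lost.

The proofs have two main ingredients. The first is a family of stationary processes whose marginals are the usual perturbations of a density $f_0$, but whose mixture is *exactly* i.i.d. with density $f_0$ on every window of length $n$. A small negative feedback conceals the perturbation. A related loss in testing is known for Gaussian means under adaptive contamination [14, 15], where the adversary sees the whole sample and there is no stationarity constraint. Mixtures that confound means with covariances of pairs of signs appear in [16].

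The second ingredient is an inequality for bilinear forms in high-dimensional sums of $\rho$-mixing variables. A direct second-moment bound loses a factor $\rho(n)^{-1/2}$. We remove this loss by coarsening two Cantor-type index sets alternately. Dyadic induction is standard for $\rho$-mixing sums [17], and Cantor-type blocking is used in [18]. The form of our estimator, a pilot with first- and second-order corrections, comes from [3, 4].

Section 2 introduces the functionals and the estimator. Section 3 contains the assumptions and main results. Section 4 treats tests and confidence sets, and Section 5 lists what remains open. The proofs are in Appendix A.

**Notation.** The constants $c,C>0$ may change from line to line. They depend on the fixed parameters of the problem, but not on $n$ or on the process. We write $x_n\asymp y_n$ if $cy_n\le x_n\le Cy_n$. For a random element $Y$ of a Hilbert space, $\|Y\|_{\mathbb P}=(\mathbb E\|Y\|^2)^{1/2}$. All bounds are asserted for sufficiently large $n$.

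## 2. Mathematical backgrounds

### 2.1. Densities and integral functionals

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\|h\|_{(s)}=\|h\|_{H^s}+\|h\|_{C^s}$ be the sum of the Sobolev and Hölder norms. Fix $L>1$ and put

$$\mathcal D_s=\Big\{f:\ \int f=1,\ \ f\ge1/L,\ \ \|f-1\|_{(s)}\le L\Big\}.$$

A density in $\mathcal D_s$ is *interior* if it is $C^\infty$ and satisfies both inequalities strictly.

Fix an integer $0\le b<s$ and write $Dh=(\partial^\beta h)_{|\beta|\le b}$. We study

$$T(f)=\int_{\mathbb T^d}\varphi(x,Df(x))\,dx,$$

where $\varphi(x,z)$ is $C^\infty$. Only its values on the range of $Df$, $f\in\mathcal D_s$, matter. The class therefore includes $\int(\partial^\beta f)^2$, the entropy $-\int f\log f$ and the Fisher information $\int|\nabla f|^2/f$. We call $\varphi$ *quadratic* if it is a polynomial of degree at most two in $z$.

### 2.2. Measures of dependence

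We observe $X_1,\dots,X_n$ from a strictly stationary process $(X_i)_{i\in\mathbb Z}$ on $\mathbb T^d$ with marginal density $f$. When it exists, $f_i$ denotes the conditional density of $X_i$ given $\mathcal F_{i-1}=\sigma(X_1,\dots,X_{i-1})$. We put $\bar f_m=m^{-1}\sum_{i\le m}f_i$.

The maximal correlation of two $\sigma$-fields is the supremum of the correlations between square-integrable variables measurable with respect to them. The coefficient $\rho(m)$ is the maximal correlation of $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge m)$. The coefficient of absolute regularity, $\beta_{\rm mix}(m)$, is the total variation distance between the joint law of these two families and the product of their laws [19].

### 2.3. The corrected wavelet estimator

The estimator uses three disjoint sets $I_0,I_1,I_2\subset\{1,\dots,n\}$ and an integer $M$.

Let $\mathcal K_j(x,y)$ be the projection kernel of a periodized, compactly supported wavelet basis of regularity greater than $s$ [20]. Choose $j$ with $2^j\le\min\{M,n^{1/(2s+d)}\}<2^{j+1}$, and set

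$$\widetilde f=\frac1{|I_0|}\sum_{i\in I_0}\mathcal K_j(\cdot,X_i),\qquad \Delta(h)=\big\|\min\{1,|Dh|\}\big\|_{L^3}.$$

The pilot $\widehat f$ is an element of $\mathcal D_s$ that minimizes $\Delta(\widetilde f-\cdot)$ up to $1/n$. It can be chosen measurably from a countable $C^b$-dense subset. If $\varphi$ is quadratic, we take $\widehat f=1$ instead.

Let $H$ be the $L^2$ space of vector fields on $\mathbb T^d$ with components indexed by $\{|\beta|\le b\}$. Let $\Pi_N$ be the Fourier projection on the frequencies $|k|_\infty\le N$, and write $\Pi=\Pi_M$. Put $\phi(x)=D\Pi\delta_x\in H$. With $D^*$ the formal adjoint of $D$, we have for $y\in H$

$$\langle y,\phi(x)\rangle=(\Pi D^*y)(x),\qquad\|\Pi D^*y\|_2\le CM^b\|y\|,\qquad\|\phi(x)\|\le CM^{b+d/2}.\tag{2.1}$$

For $l=1,2$, let $\bar\phi_l$ be the average of $\phi(X_i)$ over $I_l$, and let $G_l=\bar\phi_l-\Pi D\widehat f$. Let $U=\nabla_z\varphi(\cdot,D\widehat f)$, and let $W$ be multiplication by $\nabla_z^2\varphi(\cdot,D\widehat f)$. The estimator is

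$$\widehat T=T(\widehat f)+\tfrac12\langle U,G_1+G_2\rangle+\tfrac12\langle G_1,WG_2\rangle.\tag{2.2}$$

## 3. Assumptions and main results

Fix $A>0$, $0<\gamma\le1/2$ and $a>0$. We consider stationary processes with $f\in\mathcal D_s$ that satisfy one of the following conditions.

**(C.1)** The process is ergodic, $f_i\in\mathcal D_s$ almost surely for every $i$, and $\mathbb E\|\bar f_m-f\|_2^2\le A^2m^{-2\gamma}$ for all $m\ge1$.

**(C.2)** $\rho(m)\le Am^{-a}$ for all $m\ge1$.

These define the classes $\mathcal E_\gamma$ and $\mathcal R_a$, respectively. Condition (C.1) is a quantitative form of the ergodicity and smoothness conditions of [1]. From now on, $\mathcal P$ denotes either class, $\varepsilon_n$ and $\kappa$ are as in the table of Section 1, and

$$r_n=n^{-\kappa},\qquad M=\lfloor n^{\kappa/s}\rfloor,\qquad\Psi_n=\varepsilon_n+r_n^{2(s-b)/s}.$$

The next condition is used for lower bounds only, and the one after it for upper bounds only.

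**(C.3)** There are an interior density $f_0$ and a point $x_0$ such that the polynomial

$$\zeta\mapsto\sum_{|\beta|=|\beta'|=b}\frac{\partial^2\varphi}{\partial z_\beta\partial z_{\beta'}}(x_0,Df_0(x_0))\,\zeta^{\beta+\beta'}$$

is not identically zero.

**(C.4)** Either $s>d/4$, or $\varphi$ is quadratic and, when $\mathcal P=\mathcal R_a$, $a<1/2$.

Condition (C.3) says that $T$ is nonlinear in the derivatives of top order. It holds for the three examples of Section 2.1, with $b=|\beta|$, $0$ and $1$, respectively.

**Theorem 3.1.** *Let $s>b$, and let $\mathcal P$ be $\mathcal E_\gamma$ or $\mathcal R_a$.*

*(i) Under (C.3), every estimator $T_n$ satisfies $\sup_{\mathcal P}\mathbb E|T_n-T(f)|\ge c\Psi_n$.*

*(ii) Under (C.4), the estimator (2.2), with the index sets specified in Appendix A, satisfies $\sup_{\mathcal P}\mathbb E|\widehat T-T(f)|\le C\Psi_n$.*

**Corollary 3.1.** *Assume (C.3) and $0<a<1/2$. The minimax risk over $\mathcal R_a$ is $O(n^{-1/2})$ if and only if*

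$$s\ge2b+\max\Big\{\frac d4,\ \frac{d-4ab}{2+4a}\Big\}.$$

Indeed, this inequality is equivalent to $2\kappa(s-b)/s\ge1/2$, and it implies $s>d/4$.

The main part of the lower bound is the following statement.

**Theorem 3.2.** *Assume (C.3), and let $0<\eta<1$. There is $c>0$ such that, for large $n$, some finite family of processes in $\mathcal P$ has these two properties.*

*(i) Each member satisfies $|T(f)-T(f_0)|\ge c\,r_n^{2(s-b)/s}$.*

*(ii) The average over the family of the laws of $(X_1,\dots,X_n)$ is within total variation distance $\eta$ of $f_0^{\otimes n}$.*

*The distance in (ii) can be made zero for $\mathcal E_\gamma$ with $\gamma\ge s/(2s+d)$, and for $\mathcal R_a$ with $a\le d/(4s+d)$.*

The loss over $\mathcal R_a$ disappears under absolute regularity at any prescribed rate, however slow.

**Theorem 3.3.** *Assume that $s>d/4$ or that $\varphi$ is quadratic. Let $a>0$ and $\ell_m\to0$, and let $\mathcal R_a^*$ consist of the processes in $\mathcal R_a$ with $\beta_{\rm mix}(m)\le\ell_m$ for all $m$. Then an estimator of the form (2.2) satisfies*

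$$\lim_{z\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal R_a^*}\ \mathbb P\Big(|\widehat T-T(f)|>z\big(n^{-1/2}+n^{-4(s-b)/(4s+d)}\big)\Big)=0.$$

**Remark 3.1.** Suppose that $s/(2s+d)\le\gamma<1/2$ in the first model, or that $a<d/(4s+d)$ in the second. The bounds in the proof of Lemma A.3 show that $\partial^\beta\widetilde f$ attains the independent $L^2$ rate $n^{-(s-|\beta|)/(2s+d)}$. Nevertheless $\kappa<2s/(4s+d)$. Over $\mathcal R_a$, even the variances of all empirical means obey the independent bound up to a constant. The loss in Theorem 3.1 is therefore not a reduction of the effective sample size.

**Remark 3.2.** The upper bounds over $\mathcal E_\gamma$ use only the boundedness of the $f_i$, while the lower bounds respect their smoothness. Letting $\gamma\downarrow0$ shows that convergence of $\bar f_m$ without a rate, as assumed in [1], gives no uniform polynomial rate. We use no result of [1] in the proofs.

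## 4. Application to goodness-of-fit tests and confidence sets

**Theorem 4.1.** *Let $s>0$. Let $\mathcal P=\mathcal E_\gamma$, or let $\mathcal P=\mathcal R_a$ with $s>d/4$ or $a<1/2$. Fix an interior density $f_0$ and $0<\alpha<1$. Within $\mathcal P$, consider testing $f=f_0$ against $\|f-f_0\|_2\ge r$. The minimax sum of the two error probabilities is at most $\alpha$ for $r=Cr_n$, and at least $1-\alpha$ for $r=cr_n$.*

Now fix $t>s$ and $0<\alpha<1/4$. Let $\mathcal P^t$ consist of the processes in $\mathcal P$ with $\|f-1\|_{(t)}\le L$. A random $L^2$ ball is *honest* if it contains $f$ with probability at least $1-\alpha$ under every process in $\mathcal P$.

**Theorem 4.2.** *Let $\mathcal P$ be as in Theorem 4.1, and let $\widehat R$ denote the radius of the ball. Then*

$$\inf_{\text{honest balls}}\ \sup_{\mathcal P^t}\ \mathbb E\widehat R\ \asymp\ n^{-t/(2t+d)}+r_n.$$

**Remark 4.1.** In the regimes of Remark 3.1 covered by this theorem, the radius $n^{-t/(2t+d)}$ is attainable exactly when

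$$t\le\frac{(1+2\gamma)sd}{d+2s-4\gamma s}\quad\text{for }\mathcal E_\gamma,\qquad\quad t\le\frac{(1+a)sd}{d-2as}\quad\text{for }\mathcal R_a.$$

Both endpoints fall continuously from $2s$ to $s$ as the dependence grows.

## 5. Concluding remarks

Dependence that is harmless for estimating a density and its derivatives can change the optimal rates for nonlinear functionals, tests and confidence sets. Under $\rho$-mixing it can make root-$n$ estimation impossible where it is possible for independent data.

Some cases remain open. For $s\le d/4$ we have no matching upper bound for nonquadratic integrands, nor over $\mathcal R_a$ with $a\ge1/2$. Our procedures use $s$ and the dependence exponent, and adaptation to both is not studied. Finally, we have not treated unbounded domains, or integrands that also depend on the distribution function, both of which occur in the question of [1].

## A. Proofs

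We use the following known facts.

**(F1)** [17, Theorem 1.1] If $(Y_i)$ is a centered real sequence, not necessarily stationary, with $\rho(m)\le Am^{-a}$, then for $q\ge2$

$$\mathbb E\Big|\sum_{i\le m}Y_i\Big|^q\le C(q,A,a)\Big(m^{q/2}\max_i(\mathbb EY_i^2)^{q/2}+m\max_i\mathbb E|Y_i|^q\Big).$$

This applies to sums over any finite index set, since passing to a subsequence does not increase $\rho$.

**(F2)** If $Y,Y'$ are Hilbert-valued and measurable for $\sigma$-fields with maximal correlation $\rho$, then
$$|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le\rho\|Y\|_{\mathbb P}\|Y'\|_{\mathbb P}.$$
This follows coordinatewise from the Cauchy–Schwarz inequality.

**(F3)** [19, Sections 3 and 5] For a stationary Markov chain, $\rho(m)\le\rho(1)^m$, and $\rho(1)$ is the maximal correlation of two consecutive states. The coefficient $\rho(m)$ of a vector of independent processes is the maximum of their coefficients (Csáki–Fischer).

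In both models we have

$$\varepsilon_n\le r_n\le M^{-s}\le Cr_n,\qquad M\le n^{2/(4s+d)}.\tag{A.1}$$

### A.1. A bilinear inequality under $\rho$-mixing

Let $0<a<1/2$, fix $a'\in(a,1/2)$, and put $\tau=n^{-a}$. Define $J$ by $2^J\le1/\tau<2^{J+1}$.

Let $I_0$ be the set of integers in $(2n/5,3n/5]$. We build $I_2\subset(4n/5,n]$ as the root, at level $0$, of a binary tree of *blocks*. The blocks of level $J$ are intervals of length $\lfloor n2^{-J}/20\rfloor$. A block of level $i-1$ is the union of two blocks of level $i$ separated by a gap of length $\lceil cn2^{-ia'/a}\rceil$. Since $a'>a$, the gaps have total length at most $n/20$ for small $c$. Hence the tree fits, and $|I_2|\ge n/40$. Let $I_1=n+1-I_2$, with the mirrored tree. Note that the pilot sample $I_0$ lies between $I_1$ and $I_2$.

Under (C.2), the maximal correlation across a gap between siblings of level $i$ is at most $\rho_i:=C\tau2^{a'i}$. The bound $\rho_0$ also applies to the gaps on either side of $I_0$. Since $\tau2^{a'J}\le1$, we have $\sum_{i\le J}\rho_i^{1/q}\le C_q$ for every $q\geq 1$.

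**Lemma A.1.** *Assume (C.2) with $a<1/2$. Let $Z_i=Z(X_i)$ be centered vectors in a finite-dimensional Hilbert space, with $\|Z_i\|\le1$ and $\mathbb E\langle Z_i,y\rangle^2\le\tau^2\|y\|^2$ for all $y$. Put $V_B=|B|^{-1/2}\sum_{i\in B}Z_i$. If $W$ is an operator of norm at most one determined by $(X_i)_{i\in I_0}$, then*

$$\mathbb E|\langle V_{I_1},WV_{I_2}\rangle|\le C\tau,$$

*where $C$ does not depend on the dimension.*

**Proof of Lemma A.1.** *Step 1: Moments.* By (F1), every block $B$ satisfies

$$\mathbb E\langle V_B,y\rangle^2\le C\tau^2\|y\|^2,\qquad\mathbb E\|V_B\|^q\le C_q\quad(q\ge2).\tag{A.2}$$

For the second bound, note that (F1) gives $\mathbb E|\langle V_B,y\rangle|^q\le C\,\mathbb E|\langle Z_1,y\rangle|^q$, and average over a standard Gaussian $y$.

For $B$ of level $j\le i$, let $\Sigma_i(B)$ be the sum of $V_F\otimes V_F$ over the blocks $F\subset B$ of level $i$. Then

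$$\|\mathbb E\Sigma_i(B)\|_{\rm op}\le C2^{i-j}\tau^2,\qquad\operatorname{tr}\mathbb E\Sigma_i(B)\le C2^{i-j}.\tag{A.3}$$

*Step 2: Operator norms.* Fix $i\le J$, $\Lambda\ge1$ and an even integer $q\ge2$. For $B$ of level $j<i$ with children $B',B''$, let $\Omega_B$ be the event that $\Sigma_i(B')$ and $\Sigma_i(B'')$ both have operator norm at most $\Lambda$. For $j=i$, let $\Omega_B$ be the sure event. Put

$$x_j^q=\max_{B\text{ of level }j}\mathbb E\big[\mathbf 1_{\Omega_B}\operatorname{tr}\Sigma_i(B)^q\big].$$

By (A.2), $x_i\le C$. For $j<i$, let $S'=\Sigma_i(B')\mathbf 1\{\|\Sigma_i(B')\|_{\rm op}\le\Lambda\}$, and define $S''$ likewise. The event in this indicator implies $\Omega_{B'}$, so $\mathbb E\operatorname{tr}S'^q\le x_{j+1}^q$. The same holds for $S''$.

With $R=S'^{1/2}S''^{1/2}$, the operator $S'+S''$ has the same nonzero eigenvalues as $\begin{pmatrix}S'&R\\R^*&S''\end{pmatrix}$. In Schatten norms this gives

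$$\|S'+S''\|_q\le\big(\|S'\|_q^q+\|S''\|_q^q\big)^{1/q}+2^{1/q}\|R\|_q.$$

The Lieb–Thirring inequality [22, Section IX.2] gives $\|R\|_q^q\le\operatorname{tr}(S'^{q/2}S''^{q/2})$. Apply (F2) with the Hilbert–Schmidt inner product, and use $S'^{q/2}\le\Lambda^{q/2-1}\Sigma_i(B')$, its analogue for $S''$, and (A.3). This yields

$$\mathbb E\|R\|_q^q\le\rho_{j+1}x_{j+1}^q+C\Lambda^{q-2}4^{i-j}\tau^2.$$

Since $4^i\tau^2\le1$, Minkowski's inequality gives

$$2^{j/q}x_j\le(1+\rho_{j+1}^{1/q})\,2^{(j+1)/q}x_{j+1}+C(\Lambda^{q-2}2^{-j})^{1/q}.$$

Iterating, we obtain

$$2^jx_j^q\le C(2^i+\Lambda^{q-2}).\tag{A.4}$$

Taking $q=2$ and $\Lambda\to\infty$ shows that

$$\mathbb E\|\Sigma_J(I_l)\|_{\rm HS}^2\le C2^J,\qquad l=1,2.\tag{A.5}$$

If $\|\Sigma_i(I_l)\|_{\rm op}>\Lambda$, there is a minimal block $B$ with $\|\Sigma_i(B)\|_{\rm op}>\Lambda$, and $\Omega_B$ holds for it. By (A.4) and a union bound, this has probability at most $C(i+1)(2^i\Lambda^{-q}+\Lambda^{-2})$.

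Fix $0<\theta<1-2a'$ and an even $q>1/\theta$. For $u\ge1$ put $\Lambda_i=u2^{\theta i}$. Summing over $i$ gives

$$\mathbb P\big(\|\Sigma_i(I_l)\|_{\rm op}>\Lambda_i\text{ for some }i\le J,\ l\in\{1,2\}\big)\le Cu^{-2}.\tag{A.6}$$

*Step 3: A truncation that factorizes across gaps.* Let $e_B$ be the indicator that $\|\Sigma_i(B)\|_{\rm op}\le\Lambda_i$ for all $i$ from the level of $B$ to $J$. It is determined by the observations in $B$, and $e_B\le e_F$ whenever $F\subset B$.

For disjoint blocks in the same tree, write $F\prec B$ if $F$ is the one closer to $I_0$. Set

$$\pi_B=e_B\prod_{F\prec B}e_F,\qquad\widehat V_B=\pi_BV_B.$$

If $B$ has children $B'\prec B''$, then $\pi_B\le\pi_{B''}=\pi_{B'}e_{B''}$. Also $V_B=(V_{B'}+V_{B''})/\sqrt2$. Hence, for every positive semidefinite $\Gamma$,

$$\langle\Gamma\widehat V_B,\widehat V_B\rangle\le\tfrac12\langle\Gamma\widehat V_{B'},\widehat V_{B'}\rangle+\tfrac12\langle\Gamma\widehat V_{B''},\widehat V_{B''}\rangle+\langle\Gamma\widehat V_{B'},e_{B''}V_{B''}\rangle.\tag{A.7}$$

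Let $\widehat\Sigma_i^{(l)}$ be the sum of $\widehat V_B\otimes\widehat V_B$ over the blocks $B\subset I_l$ of level $i$. Consider the outermost such block with $\pi_B=1$, if there is one. The blocks of level $i$ preceding it are covered by at most $i$ blocks $F\prec B$ of level at most $i$, and each has $e_F=1$. Therefore

$$\|\widehat\Sigma_i^{(l)}\|_{\rm op}\le(i+1)\Lambda_i.\tag{A.8}$$

*Step 4: Alternate coarsening.* Define

$$h_{i,j}^2=2^{-i-j}\,\mathbb E\operatorname{tr}\big(W^*\widehat\Sigma_i^{(1)}W\widehat\Sigma_j^{(2)}\big).$$

At the bottom of the trees, drop the truncation and apply (F2) across the gap between $I_0$ and $I_2$. By (A.3) and (A.5),

$$h_{J,J}^2\le C4^{-J}(4^J\tau^2+\rho_02^J)\le C\tau^2.$$

Next take $\Gamma=W^*\widehat\Sigma_i^{(1)}W$ and $B\subset I_2$ of level $j-1$. The vector $\Gamma\widehat V_{B'}$ is determined by the observations up to $\max B'$, while $e_{B''}V_{B''}$ is determined by those in $B''$. By (A.2), $\|\mathbb E[e_{B''}V_{B''}]\|\le C\tau\le C\rho_j$. Thus (F2) and (A.8) give

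$$\mathbb E\langle\Gamma\widehat V_{B'},e_{B''}V_{B''}\rangle\le C\rho_j\|\Gamma\widehat V_{B'}\|_{\mathbb P}\le C\rho_j\big\{(i+1)\Lambda_i\,\mathbb E\langle\Gamma\widehat V_{B'},\widehat V_{B'}\rangle\big\}^{1/2}.$$

Sum (A.7) over the $2^{j-1}$ blocks $B$, use Cauchy–Schwarz, and divide by $2^{i+j-1}$. The result is

$$h_{i,j-1}^2\le h_{i,j}^2+C\rho_j\{(i+1)\Lambda_i2^{-i}\}^{1/2}h_{i,j},$$

and so

$$h_{i,j-1}\le h_{i,j}+C\rho_j\{(i+1)\Lambda_i2^{-i}\}^{1/2}.$$

The same argument applies in $I_1$ with time reversed and $\Gamma=W\widehat\Sigma_j^{(2)}W^*$. This is where we use that $I_0$ lies between the two trees. It gives

$$h_{i-1,j}\le h_{i,j}+C\rho_i\{(j+1)\Lambda_j2^{-j}\}^{1/2}.$$

Follow the path $(i,i)\to(i,i-1)\to(i-1,i-1)$ from $i=J$ down to $i=1$. Since $2a'+\theta<1$,

$$h_{0,0}\le C\tau+C\tau\sqrt u\sum_{i\ge1}\sqrt{i+1}\;2^{(2a'+\theta-1)i/2}\le C\tau\sqrt u.$$

Outside the event in (A.6), $\widehat V_{I_l}=V_{I_l}$ for $l=1,2$. Hence, for $z\ge1$,

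$$\mathbb P\big(|\langle V_{I_1},WV_{I_2}\rangle|>z\tau\big)\le C(uz^{-2}+u^{-2}).$$

Choose $u=z^{2/3}$ and integrate in $z$. $\square$

### A.2. Upper bounds

For $\mathcal E_\gamma$, take $I_l=\{lm+1,\dots,(l+1)m\}$ for $l=0,1,2$, with $m=\lfloor n/3\rfloor$.

For $\mathcal R_a$, first replace $a$ by $\min\{a,d/(4s+d)\}$. This enlarges the class and leaves $\kappa$ unchanged. If $s>d/4$ or the original $a$ is below $1/2$, the new $a$ is below $1/2$, and we take the sets of Section A.1. With this convention,

$$M^{2s+d}\le n/\tau,\qquad M^{-d/2}\le C\tau.\tag{A.9}$$

In both models put $\xi_l=\bar\phi_l-\Pi Df$.

**Lemma A.2.** *Let $\mathcal P$ be as in Theorem 4.1. Let $y\in H$ be deterministic. Let $v\in H$ and an operator $W$ of norm at most one be determined by $(X_i)_{i\in I_0}$. Then, for $l=1,2$ and $1\le N\le M$,*

$$\|\Pi_N\xi_l\|_{\mathbb P}\le CN^b(\varepsilon_n+N^{d/2}n^{-1/2}),\qquad\mathbb E|\langle y,\xi_l\rangle|\le C\varepsilon_n\|\Pi D^*y\|_2,$$

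$$\mathbb E|\langle v,\xi_l\rangle|\le CM^{b-s}\|v\|_{\mathbb P},\qquad\mathbb E|\langle\xi_1,W\xi_2\rangle|\le CM^{2b-2s}.$$

**Proof of Lemma A.2.** Consider $\mathcal E_\gamma$. The function

$$E_l=\frac1m\sum_{i\in I_l}f_i-f=(l+1)(\bar f_{(l+1)m}-f)-l(\bar f_{lm}-f)$$

satisfies $\|E_l\|_{\mathbb P}\le Cn^{-\gamma}$. Moreover, $\xi_l-D\Pi E_l$ is an average of martingale differences. Together with (2.1) at cutoff $N$, this gives the first bound.

Let $Y\in H$ be $\mathcal F_{lm}$-measurable, and put $u=\Pi D^*Y$. Then

$$\langle Y,\xi_l\rangle=\frac1m\sum_{i\in I_l}\Big(u(X_i)-\int uf_i\Big)+\int uE_l.$$

The summands are martingale differences and $f_i\le C$. Therefore

$$\mathbb E|\langle Y,\xi_l\rangle|\le Cn^{-\gamma}\|\Pi D^*Y\|_{\mathbb P}\le Cn^{-\gamma}M^b\|Y\|_{\mathbb P}.\tag{A.10}$$

Apply this to $Y=y$, to $Y=v$, and, with $l=2$, to $Y=W^*\xi_1$. The remaining bounds follow from $M^s\le n^\gamma$ and $M^{2s+d/2}\le n^{\gamma+1/2}$.

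Now consider $\mathcal R_a$. The first two bounds follow from (F1) with $q=2$. By (2.1) and (A.9), the vectors

$$Z_i=\frac{\phi(X_i)-\Pi Df}{CM^{b+d/2}}$$

satisfy the assumptions of Lemma A.1 for a suitable $C$. That lemma, applied to $\Pi W\Pi$, gives

$$\mathbb E|\langle\xi_1,W\xi_2\rangle|\le CM^{2b+d}\tau/n\le CM^{2b-2s}.$$

Finally, put $e=v/\|v\|$, with $e=0$ if $v=0$. Applying (F2) to $e\otimes e$ and $V_{I_l}\otimes V_{I_l}$, and using (A.2), gives $\mathbb E\langle e,V_{I_l}\rangle^2\le C(\tau^2+\rho_0)\le C\tau$. Thus

$$\mathbb E|\langle v,\xi_l\rangle|\le CM^{b+d/2}(\tau/n)^{1/2}\|v\|_{\mathbb P}\le CM^{b-s}\|v\|_{\mathbb P}.\qquad\square$$

**Lemma A.3.** *If $s>d/4$, the wavelet pilot satisfies $\mathbb E\int|D(f-\widehat f)|^3\le CM^{2b-2s}$ in both models.*

**Proof of Lemma A.3.** For $|\beta|\le b$ we have the standard bounds [20]

$$|\partial_x^\beta\mathcal K_j(x,y)|\le C2^{j(d+|\beta|)}\mathbf 1\{|x-y|\le C2^{-j}\},\qquad\|\partial^\beta(\mathcal K_jf-f)\|_\infty\le C2^{-j(s-|\beta|)}.$$

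Write $\widetilde f-f=(\mathcal K_jf-f)+\mathcal K_jE_0+S$. Here $E_0=\bar f_m-f$ in the ergodic model, and $E_0=0$ in the mixing model. Rosenthal's martingale inequality [21, Theorem 2.12] in the first case, and (F1) in the second, give

$$\mathbb E|DS(x)|^3\le C2^{3jb}\big\{(2^{jd}/n)^{3/2}+(2^{jd}/n)^2\big\}\le C2^{-3j(s-b)}.$$

Also,
$$\mathbb E\Delta(\mathcal K_jE_0)^3\le\mathbb E\|D\mathcal K_jE_0\|^2\le C2^{2jb}\varepsilon_n^2\le CM^{2b-2s}.$$
Since $s>d/4$, (A.1) implies $2^{3j}\ge cM^2$. The functional $\Delta$ is subadditive, so $\mathbb E\Delta(\widetilde f-f)^3\le CM^{2b-2s}$.

By construction, $\Delta(\widehat f-f)\le2\Delta(\widetilde f-f)+1/n$. Both $f$ and $\widehat f$ lie in $\mathcal D_s$, so $|D(f-\widehat f)|\le C$, and the result follows. $\square$

**Proof of Theorem 3.1(ii).** Put $g=f-\widehat f$, $w=(I-\Pi)Dg$ and $U_f=\nabla_z\varphi(\cdot,Df)$. Let $\Xi=\int|Dg|^3$, except that $\Xi=0$ when $\varphi$ is quadratic. Then $\|w\|\le CM^{b-s}$, and $\mathbb E\Xi\le CM^{2b-2s}$ by Lemma A.3.

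Composition with a smooth function preserves bounded sets of $H^{s-b}\cap L^\infty$ [23, Chapter 13]. Hence $\|U_f\|_{H^{s-b}}\le C$, and so

$$\|(I-\Pi)U_f\|\le CM^{b-s},\qquad\|\Pi D^*U_f\|_2\le C(1+M^{2b-s}).\tag{A.11}$$

Since $G_l=\Pi Dg+\xi_l$, we can write

$$\widehat T-T(f)=R+\tfrac12\langle U_f+v,\xi_1+\xi_2\rangle+\tfrac12\langle\xi_1,W\xi_2\rangle,$$

where $v=U+WDg-U_f-Ww$ and

$$R=\Big[T(\widehat f)+\langle U,Dg\rangle+\tfrac12\langle Dg,WDg\rangle-T(f)\Big]-\langle U+WDg,w\rangle+\tfrac12\langle w,Ww\rangle.$$

Both $W$ and $Dg$ are uniformly bounded. By Taylor's formula, the bracket is at most $C\Xi$ in absolute value, and $\|U+WDg-U_f\|^2\le C\Xi$. Also $\langle U_f,w\rangle=\langle(I-\Pi)U_f,w\rangle$. With (A.11), these facts give

$$\mathbb E|R|\le CM^{2b-2s},\qquad\|v\|_{\mathbb P}\le CM^{b-s}.$$

Lemma A.2 now yields

$$\mathbb E|\widehat T-T(f)|\le C\big\{M^{2b-2s}+\varepsilon_n(1+M^{2b-s})\big\},$$

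which is at most $C\Psi_n$ by (A.1). $\square$

**Proof of Theorem 3.3.** Take $M=\lfloor n^{2/(4s+d)}\rfloor$. Let $I_0,I_1,I_2$ be successive intervals of length $m=\lfloor n/5\rfloor$, separated by gaps of the same length. The joint law of the three samples is within total variation distance $2\ell_m$ of the product of their laws.

Under the product law, conditioning and (F1) give (A.10) and the first bound of Lemma A.2, with $\gamma=1/2$. Lemma A.3 is unchanged. The preceding proof therefore bounds the mean error under the product law by a constant times (1.1). Markov's inequality completes the proof. $\square$

### A.3. Lower bounds

Let $\mu$ be the law on $\{-1,0,1\}$ with $\mu(\pm1)=p/2$.

**Lemma A.4.** *There are absolute constants $c_0,C_1>0$ with the following property. Let $n\ge2$, $0<p\le1/2$, $0<\lambda\le1/4$ and $\delta^2:=np\lambda^2\le c_0$. There is a stationary Markov chain $(\sigma_t)$ of order $n-1$ on $\{-1,0,1\}$ such that:*

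*(i) if $\omega$ is an independent uniform sign, then $(\omega\sigma_1,\dots,\omega\sigma_n)$ has law $\mu^{\otimes n}$;*

*(ii) $\mathbb E\sigma_t\asymp p\lambda$;*

*(iii) its mixing coefficients satisfy $\rho(m)\le(C_1\delta^2)^{\lceil m/(n-1)\rceil}$;*

*(iv) the variables $p_t=\mathbb P(\sigma_t\ne0\mid\text{past})$ and $m_t=\mathbb E(\sigma_t\mid\text{past})$ satisfy*

$$|p_t-p|+|m_t|\le Cp\lambda,\qquad\|p_t-p\|_{\mathbb P}+\|m_t-\mathbb Em_t\|_{\mathbb P}\le Cp\lambda\delta.$$

**Proof of Lemma A.4.** Consider the probability law

$$\nu(x_1,\dots,x_n)=\Big\{1+\tfrac12\sin\Big(\lambda\sum_{i\le n}x_i\Big)\Big\}\prod_{i\le n}\mu(x_i).$$

It is exchangeable, so its first and last $n-1$ coordinates have the same law. The transition law $\nu(x_n\mid x_1,\dots,x_{n-1})$ therefore defines a stationary chain whose blocks of length $n$ have law $\nu$. Property (i) holds because the sine is odd.

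Put $\vartheta=1-p(1-\cos\lambda)$. Then $\sum_x\mu(x)\sin(u+\lambda x)=\vartheta\sin u$, and $1-\delta^2/2\le\vartheta^k\le1$ for $k\le n$. Any $k$ coordinates of $\nu$ have density $1+\frac12\vartheta^{n-k}\sin(\lambda\sum x_i)$ with respect to $\mu^{\otimes k}$. In particular $\mathbb E\sigma_t=\frac12\vartheta^{n-1}p\sin\lambda$, which is (ii).

Condition on $k\le n-1$ preceding values with sum $u/\lambda$, and put $c_k=\frac12\vartheta^{n-k-1}$. The next value has $\mu$-density

$$q_k(x,u)=\frac{1+c_k\sin(u+\lambda x)}{1+c_k\vartheta\sin u}=1+v_k(u)\sin\lambda x+w_k(u)(\cos\lambda x-\vartheta),$$

where

$$v_k(u)=\frac{c_k\cos u}{1+c_k\vartheta\sin u},\qquad w_k(u)=\frac{c_k\sin u}{1+c_k\vartheta\sin u}.$$

We have $|v_k|,|w_k|\le1$ and $|v_k(u)-\frac12|+|w_k(u)|\le C(|u|+\delta^2)$. Hence $|q_k-1|\le2\lambda\le1/2$, and

$$\sum_x\mu(x)\big(q_k(x,u)-1-\tfrac12\sin\lambda x\big)^2\le Cp\lambda^2\min\{1,u^2+\delta^4\}.\tag{A.12}$$

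Let $u_t=\lambda(\sigma_{t-n+1}+\dots+\sigma_{t-1})$. By (i), $\mathbb Eu_t^2\le\delta^2$. Property (iv) now follows from

$$p_t=p\{1+w_{n-1}(u_t)(\cos\lambda-\vartheta)\},\qquad m_t=p\,v_{n-1}(u_t)\sin\lambda.$$

It remains to prove (iii). Consecutive disjoint blocks $Y_j$ of length $n-1$ form a Markov chain, where $Y_1=(\sigma_1,\dots,\sigma_{n-1})$. By Cauchy–Schwarz, the squared maximal correlation of $Y_0$ and $Y_1$ is at most

$$\mathbb E\sum_y\frac{\mathbb P(Y_1=y\mid Y_0)^2}{\mathbb P(Y_1=y)}-1.$$

By (F3), it suffices to bound this quantity by $C\delta^4$.

Fix $Y_0$. For $1\le t<n$, put $u_t'=\lambda(\sigma_1+\dots+\sigma_{t-1})$. At time $t$, the conditional and unconditional laws of $Y_1$ have transition densities $q=q_{n-1}(\cdot,u_t)$ and $q'=q_{t-1}(\cdot,u_t')$, respectively. Let $\chi_t=\sum_x\mu(x)(q-q')^2/q'$. By (A.12),

$$\chi_t\le Cp\lambda^2\min\{1,\ u_t^2+u_t'^2+\delta^4\}.$$

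In particular $\sum_t\chi_t\le C\delta^2\le1$ when $c_0$ is small.

Let $\widetilde{\mathbb P}$ be the law with transition densities $\widetilde q=q^2/\{q'(1+\chi_t)\}$. Then

$$\sum_y\frac{\mathbb P(Y_1=y\mid Y_0)^2}{\mathbb P(Y_1=y)}=\widetilde{\mathbb E}\prod_t(1+\chi_t)\le1+2\sum_t\widetilde{\mathbb E}\chi_t.$$

Since $|\widetilde q-1|\le C\lambda$, each step under $\widetilde{\mathbb P}$ has conditional mean $O(p\lambda)$ and conditional second moment $O(p)$. Thus

$$\widetilde{\mathbb E}u_t'^2\le C\lambda^2\{np+(np\lambda)^2\}\le C\delta^2.$$

The difference $u_t-u_t'$ is a function of $Y_0$, and its second moment is at most $\delta^2$ by (i). Averaging over $Y_0$ gives $\sum_t\mathbb E\widetilde{\mathbb E}\chi_t\le Cnp\lambda^2\delta^2=C\delta^4$. $\square$

**Lemma A.5.** *Let $f_0\in\mathcal D_s$ and $0<\eta<1$. Suppose that $f_0+h/\eta\in\mathcal D_s$ and $\|h\|_2\le c_\eta n^{-\gamma}$, with $c_\eta$ sufficiently small. Then some process in $\mathcal E_\gamma$ has marginal $f_0+h$, and the law of its first $n$ terms is within total variation distance $2\eta$ of $f_0^{\otimes n}$.*

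**Proof of Lemma A.5.** Let $(\zeta_t)$ be the stationary chain on $\{0,1\}$ that is redrawn from the Bernoulli$(\eta)$ law with probability $\eta/n$ at each step, and otherwise stays put. Given this chain, let the $X_t$ be independent with densities $f_0+\zeta_th/\eta$. The process is ergodic, and $\zeta_1=\dots=\zeta_n=0$ with probability at least $1-2\eta$.

We have $f_i-f=\mathbb E(\zeta_i-\eta\mid\mathcal F_{i-1})h/\eta$, and $f_i\in\mathcal D_s$ by convexity. For $j\ge i$,

$$|\mathbb E\langle f_i-f,f_j-f\rangle|=|\mathbb E\langle f_i-f,(\zeta_j-\eta)h/\eta\rangle|\le(1-\eta/n)^{j-i}\|h\|_2^2/\eta^2.$$

Hence $\mathbb E\|\bar f_m-f\|_2^2\le C_\eta\|h\|_2^2\min\{1,n/m\}$. Since $\min\{1,n/m\}\le(n/m)^{2\gamma}$, condition (C.1) holds. $\square$

**Proof of Theorem 3.2.** *Step 1: The marginal densities.* Choose a smooth $\chi\ge0$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\chi(x-k)=1$. For a smooth, compactly supported $\psi$, put

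$$Q_\psi(x)=\sum_{|\beta|=|\beta'|=b}\frac{\partial^2\varphi}{\partial z_\beta\partial z_{\beta'}}(x,Df_0(x))\int\partial^\beta\psi\,\partial^{\beta'}\psi.$$

Take $\psi=(\sum_i\partial_i^2)^N\psi_0$ with $2N>s$, where $\psi_0$ is supported in a small neighborhood of $0$ inside $(-1/2,1/2)^d$. As a function of $\psi_0$, the number $Q_\psi(x_0)$ is the quadratic form of a symmetric differential operator with constant coefficients. This operator is nonzero by (C.3), so by polarization we can arrange $Q_\psi(x_0)\ne0$. Since $\chi(0)=1$, we may also rescale so that $|\psi|\le\chi$. Fix a ball $\mathcal O$ around $x_0$ on which $Q_\psi/Q_\psi(x_0)\ge1/2$.

Let $K=M^d$. For $k\in\{0,\dots,M-1\}^d$, let $\chi_k$ be the periodization of $\chi(Mx-k)$. Let $\psi_k$ be the periodization of $\psi(Mx-k)$ if $k/M\in\mathcal O$, and zero otherwise. Then $\sum_k\chi_k=1$, $\int\chi_k=1/K$, $\int\psi_k=0$, and the $\psi_k$ have disjoint supports. If $h$ is $\sum_kc_k\psi_k$ or $\sum_kc_k(\chi_k-1/K)$, then

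$$\|h\|_{(s)}\le CM^s\max_k|c_k|,\qquad\|h\|_2^2\le K^{-1}\sum_kc_k^2.\tag{A.13}$$

The first bound follows by interpolation between integer orders, and the second from Jensen's inequality.

For $\omega\in\{-1,1\}^K$ and $\epsilon\asymp M^{-s}$, set

$$f_\omega=f_0+\epsilon\sum_k\omega_k\psi_k.$$

Expand $T$ at $f_0$. Integration by parts shows that the linear term is $O(\epsilon M^{-2N})$. The quadratic term is

$$\tfrac12\epsilon^2M^{2b-d}\sum_{k/M\in\mathcal O}\{Q_\psi(k/M)+O(1/M)\},$$

and the remainder is $O(\epsilon^3M^{3b})$. Since $2N>s>b$, the quadratic term dominates, uniformly in $\omega$. Thus $|T(f_\omega)-T(f_0)|\ge cM^{2b-2s}$, which is (i). It remains to find processes in $\mathcal P$ with such marginals that satisfy (ii).

*Step 2: Exact concealment.* Suppose that $\gamma\ge s/(2s+d)$ in the first model, or $a\le d/(4s+d)$ in the second. Take $p=1/K$ and $\lambda=c_*M^{-s}$, with $c_*$ small. Then $\delta^2=c_*^2nM^{-2s-d}\le Cc_*^2$, so Lemma A.4 applies and we may assume $C_1\delta^2\le1/2$.

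Take $K$ independent copies of the chain in that lemma, multiply the $k$th by $\omega_k$, and denote the result by $(\sigma_{k,t})$. Given these chains, draw the $X_t$ independently, using an auxiliary i.i.d. sequence. If $k$ is the only index with $\sigma_{k,t}\ne0$, give $X_t$ the density

$$f_0+L^{-1}(K\chi_k-1+K\sigma_{k,t}\psi_k).$$

If there is no such index, give $X_t$ the density $f_0$. These are probability densities because $f_0\ge1/L$ and $|\psi_k|\le\chi_k$. For each $\omega$, the resulting process is stationary.

When $\omega$ is uniform, Lemma A.4(i) shows that the variables $\sigma_{k,t}$, $1\le t\le n$, are i.i.d. with law $\mu$. Since $\sum_k(K\chi_k-1)=0$, the sample $X_1,\dots,X_n$ is then exactly i.i.d. with density $f_0$.

Now fix $\omega$, and put $\pi=(1-p)^{K-1}\in[e^{-1},1]$. The marginal density is $f=f_\omega$, with $\epsilon=L^{-1}\pi K\,\mathbb E\sigma_t\asymp\lambda$. By (A.13), $f_\omega$ is an interior density when $c_*$ is small.

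*Step 3: Membership in $\mathcal R_a$.* By (F3), the bound of Lemma A.4(iii) holds jointly for all the chains and the auxiliary sequence, and hence for $(X_t)$. In this model $\delta^2\le Cc_*^2n^{-a}$, so we can arrange $C_1\delta^2\le\min\{1,A\}n^{-a}$. With $j=\lceil m/(n-1)\rceil$,

$$\rho(m)\le An^{-aj}\le A(jn)^{-a}\le Am^{-a}.$$

*Step 4: Membership in $\mathcal E_\gamma$.* The process is ergodic, because the joint mixing bound of Step 3 tends to zero. Let $g_t$ be the conditional density of $X_t$ given all chains and auxiliary variables up to time $t-1$. Let $p_k,m_k$ be the conditional quantities of Lemma A.4(iv) for the $k$th signed chain at time $t$, and put $\pi_k=\prod_{l\ne k}(1-p_l)$. Then

$$g_t-f=L^{-1}\sum_k\big\{K(\pi_kp_k-\pi p)(\chi_k-1/K)+K(\pi_km_k-\pi\mathbb Em_k)\psi_k\big\}.$$

We have $|\pi_k-\pi|\le\sum_l|p_l-p|$. By Lemma A.4(iv), each coefficient in this sum is at most $C\lambda$ in absolute value and at most $C\lambda\delta$ in $\|\cdot\|_{\mathbb P}$. So (A.13) gives

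$$\|g_t-f_0\|_{(s)}\le Cc_*,\qquad\mathbb E\|g_t-f\|_2^2\le C\lambda^2\delta^2.$$

For small $c_*$ it follows that $g_t\in\mathcal D_s$. By convexity, $f_t=\mathbb E(g_t\mid\mathcal F_{t-1})\in\mathcal D_s$.

For $j\ge i$,

$$|\mathbb E\langle f_i-f,f_j-f\rangle|=|\mathbb E\langle f_i-f,g_j-f\rangle|\le C\lambda^2\delta^2.$$

The function $g_j$ depends only on the chains at times $j-n+1,\dots,j-1$. When $j-i\ge n-1$, (F2) and the joint mixing bound therefore give an extra factor $2^{-\lceil(j-i-n+2)/(n-1)\rceil}$. Summing over $i$ and $j$,

$$\mathbb E\|\bar f_m-f\|_2^2\le C\lambda^2\delta^2\min\{1,n/m\}\le C\lambda^2\delta^2(n/m)^{2\gamma}.$$

In this model $\lambda\delta=c_*^2\sqrt n\,M^{-2s-d/2}\le Cc_*^2n^{-\gamma}$. Thus (C.1) holds for small $c_*$.

*Step 5: The remaining ranges.* For $\mathcal E_\gamma$ with $\gamma<s/(2s+d)$, we have $M^{-s}\asymp n^{-\gamma}$. Take $\epsilon=c_*M^{-s}$ with $c_*$ small and fix one $\omega$. Then apply Lemma A.5 to $h=f_\omega-f_0$, with $\eta/2$ in place of $\eta$.

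For $\mathcal R_a$ with $a>d/(4s+d)$, we have $M\asymp n^{2/(4s+d)}$. Use i.i.d. samples from the $f_\omega$, with $\epsilon=c_*M^{-s}$. As in [6], the likelihood ratio of their mixture to $f_0^{\otimes n}$ has second moment

$$\mathbb E_{\omega,\omega'}\Big(1+\epsilon^2\sum_k\omega_k\omega_k'\int\frac{\psi_k^2}{f_0}\Big)^n\le\exp(Cn^2\epsilon^4/K)\le\exp(Cc_*^4).$$

This gives (ii) for small $c_*$. $\square$

**Proof of Theorem 3.1(i).** Apply Theorem 3.2 with $\eta=1/2$, and write $\varrho=c\,r_n^{2(s-b)/s}$. Consider the test that rejects $f_0^{\otimes n}$ when $|T_n-T(f_0)|\ge\varrho/2$. Against the mixture, its error probabilities sum to at least $1/2$. Hence the maximal risk of $T_n$ is at least $\varrho/8$.

Step 1 above shows that $T$ is not constant on the convex set of interior densities. So there are an interior $f_*$ and a smooth $h$ of integral zero such that $u\mapsto T(f_*+uh)$ has nonzero derivative at $0$. The values of $T$ at $f_*$ and $f_*+c\varepsilon_nh$ then differ by order $\varepsilon_n$.

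For small $c$, these two marginals are realized by processes in $\mathcal P$ whose sample laws are within total variation distance $1/2$. For $\mathcal R_a$ use i.i.d. samples, and for $\mathcal E_\gamma$ use Lemma A.5. The same testing argument gives the lower bound $c\varepsilon_n$. $\square$

### A.4. Tests and confidence balls

Take $b=0$. For $0\le N\le M$ and an interior density $f_0$, put

$$Q=\|(I-\Pi_N)(f-f_0)\|_2^2,\qquad\widehat Q=\big\langle\bar\phi_1-\Pi f_0,\,(I-\Pi_N)(\bar\phi_2-\Pi f_0)\big\rangle.$$

The frequencies above $M$ contribute at most $Cr_n^2$ to $Q$. By Lemma A.2 and (A.1),

$$\mathbb E|\widehat Q-Q|\le C(r_n^2+r_n\sqrt Q).\tag{A.14}$$

Markov's inequality then gives, for $z\ge1$,

$$\mathbb P\big(|\widehat Q-Q|>Q/2+z^2r_n^2\big)\le C/z.\tag{A.15}$$

**Proof of Theorem 4.1.** Take $N=0$, so that $Q=\|f-f_0\|_2^2$, and reject when $\widehat Q>z^2r_n^2$. By (A.15), both error probabilities are at most $C/z$ at separation $3zr_n$. The lower bound is Theorem 3.2 for $T(f)=\int(f-f_0)^2$, with $\eta=\alpha$. $\square$

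**Proof of Theorem 4.2.** Put $R_n=n^{-t/(2t+d)}+r_n$, $f_0=1$ and $N=\min\{M,\lfloor n^{1/(2t+d)}\rfloor\}$. Consider the ball with center $\Pi_N\bar\phi_1$ and squared radius $\widehat R^2=2|\widehat Q|+3z^2R_n^2$. We have

$$\|\Pi_N\bar\phi_1-f\|_2^2=\|\Pi_N\xi_1\|_2^2+Q,$$

and $\|\Pi_N\xi_1\|_{\mathbb P}\le CR_n$ by Lemma A.2. By (A.15), the ball is honest for large $z$. On $\mathcal P^t$ we have $Q\le CN^{-2t}\le CR_n^2$, so (A.14) gives $\mathbb E\widehat R\le CR_n$.

Conversely, take any honest ball, and apply Theorem 3.2 to $T(f)=\int(f-1)^2$ with $\eta=1/4$. Under the mixture, the ball contains a point at distance at least $cr_n$ from $1$ with probability at least $1-\alpha$. Under the i.i.d. uniform law, it therefore contains both $1$ and such a point with probability at least $3/4-2\alpha>1/4$. Hence $\mathbb E\widehat R\ge cr_n/8$ under this law.

Finally, the classical lower bound for independent samples [24, Chapter 2] gives an i.i.d. process in $\mathcal P^t$ under which the center of the ball is at distance at least $cn^{-t/(2t+d)}$ from $f$ with probability at least $1/2$. By honesty, $\widehat R\ge cn^{-t/(2t+d)}$ with probability at least $1/2-\alpha$. $\square$
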